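# Learning with Infinitely Wide Transformers in Near Input Sparsity Time, from Softmax to Hard Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer with infinitely many channels and heads is described by its Gaussian process kernel (NNGP) and its Neural Tangent Kernel (NTK). With softmax attention neither has a known closed form, and existing estimators take time at least quadratic in the sequence length. For any fixed depth, we compute token embeddings whose inner products approximate every entry of these kernels, in near input sparsity time. The tokens are arbitrary, and causal masks are allowed. For the NNGP the runtime does not depend on the softmax temperature, and hard attention is included. For the NTK it is polynomial in the inverse temperature. This covers sharp attention, where a single head with given weights needs essentially quadratic time under the Strong Exponential Time Hypothesis (SETH), and where we show that a constant fraction of the tokens must be read. As consequences, we obtain near-linear-time kernel regression and an unconditional limit on what these kernels can represent.

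## 1 Introduction

Gradient descent on a very wide network performs kernel regression with its NTK [JGH18]. Training only the last layer does the same with its NNGP. On structured inputs these kernels are expensive: the dynamic program for the convolutional NTK [ADH+19] visits every pair of pixels. Zandieh [Zan21] made the cost linear in the number of pixels. His method uses the fact that each layer applies a fixed power series with nonnegative coefficients to the entries of a Gram matrix, and that such a series can be sketched.

We ask whether the same speedup exists for transformers, whose kernels were derived in [HBSN20]. Here there is no fixed power series. Each entry is an expectation of two softmax vectors, and it depends on all $T$ tokens of both sequences.

The difficulty grows with the standard deviation $\beta$ of the logits. Attention concentrates on a few tokens once $\beta$ reaches the order of $\sqrt{\log T}$ [GG25]. With polylogarithmic logits, one head with given weights needs time $T^{2-o(1)}$ under SETH [KWH23, AS23], even for constant error. Indeed, give a Boolean query $q$ the logit $-4\langle q,k\rangle\log T$ on each key $k$, and $-2\log T$ on a dummy key. The weight on the dummy reveals whether $q$ has an orthogonal key. We show that the infinite-width kernels do not have this barrier.

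**Problem Definition.** We are given $n$ sequences with $N$ tokens in total, and token $a$ carries a nonzero vector $x_a\in\mathbb R^d$. Let $\Sigma,\Theta\in\mathbb R^{N\times N}$ be the NNGP and NTK of a depth-$L$ transformer on these tokens. We want vectors $\phi_a,\psi_a$ such that

$$\Pr\Big[\,|\langle\phi_a,\phi_b\rangle-\Sigma_{ab}|\le\epsilon\ \text{ and }\ |\langle\psi_a,\psi_b\rangle-\Theta_{ab}|\le\epsilon\ \text{ for all }a,b\,\Big]\ge1-\delta ,$$

in time nearly proportional to $\mathrm{nnz}(X)=\sum_a\mathrm{nnz}(x_a)$. The case $n=2$ is the evaluation of the kernel on a pair of sequences.

### 1.1 Overview of Techniques and Contributions

Our main result, Theorem 2, solves this problem in time

$$\big(\mathrm{nnz}(X)+n^{O(1)}\big)\cdot\big((2+\beta)^L\,\epsilon^{-1}\log(N/\delta)\big)^{O(1)}.$$

For a pair of sequences and polylogarithmic $\beta$ and $1/\epsilon$, this is $\mathrm{nnz}(X)\cdot N^{o(1)}$ up to depth $o(\log N/\log\log N)$. For the NNGP, Theorem 3 removes the dependence on $\beta$ at any fixed depth. Theorem 4 shows that linear dependence on the sequence length is necessary for $\beta\ge\log T$, so subsampling the tokens cannot work there.

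The algorithm rests on three ideas.

1. **Queries enter only through their inner product.** For two fixed sets of keys, the attention kernel is a univariate function of the inner product of the two queries. Its Taylor coefficients are positive semidefinite (PSD) matrices indexed by the sets of keys (Theorem 1). This function can be tabulated from a few random queries, each costing linear time. Attention is never evaluated at the $T$ actual queries.

2. **The true coefficients are not needed.** Recovering them from noisy values is exponentially ill-conditioned. However, any PSD coefficients that fit the table define a feature map with nearly the right inner products. We find such coefficients with a small semidefinite program and sketch the resulting polynomial.

3. **A sequence has few essentially different prefixes.** A causal mask gives $T$ sets of keys, which would make the program too large. We bound the change in attention between two prefixes by the increase in their expected log-partition function. This quantity is monotone and has range $O(\log T+\beta\sqrt{\log T})$, so a few representative prefixes suffice.

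Section 5 gives two applications. Ridge regression with these kernels takes time nearly linear in both the number and the length of the sequences. At any fixed depth and temperature, the NNGP cannot express set intersection with a function of norm $T^{o(1)}$, and neither can the NTK when $\beta=T^{o(1)}$.

The results have limits. Unlike the sketch of [Zan21], ours depends on the data, through the fitted coefficients, and its error is additive. Its cost is exponential in the depth, and doubly exponential in Theorem 3. We do not know whether this is necessary. We allow absolute positional encodings but not relative ones, and we have not optimized exponents.

### 1.2 Related Work

Hron et al. [HBSN20] derived the attention kernels. Their closed forms replace the softmax by the identity or change the scaling of the logits. Davidovich and Ringel [DR26] estimate the softmax kernel by Monte Carlo, using the Kronecker structure of the logit covariance, in order to bound the complexity of tasks that infinite transformers capture. Their recursion maintains $T\times T$ matrices. We know of no earlier subquadratic algorithm for these kernels under sharp attention. Single attention layers are studied through their kernels in [FGBM23], which uses Hermite expansions for ReLU attention, and in [BSA+24].

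We take the layer-by-layer design and the treatment of ReLU layers from [Zan21]; see also [ZHA+21, HZL+22]. The tensor sketch is due to [AKK+20]. Hermite expansions of neural kernels appear in [DFS16]. Gaussian interpolation is a standard tool for Gibbs measures and is applied to random attention in [KGR26].

Fast algorithms for attention with given weights assume small logits [AS23], depend on parameters of the attention matrix [ZHDK23], or replace the softmax by a polynomial [KMZ24].

## 2 Preliminaries and Notations

We write $\otimes$, $\oplus$ and $\odot$ for the tensor product, direct sum and entrywise product, and $\|\cdot\|_\infty$ for the largest absolute entry. A *correlation matrix* is a PSD matrix with unit diagonal. The letters $C,c$ denote positive absolute constants that may change between uses. We set $\bar\beta=\max(1,\beta)$ and assume $N\ge2$ and $\epsilon,\delta\in(0,1/2]$. Arithmetic, elementary functions and Gaussian samples have unit cost.

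The *context* $S(a)$ of a token is the set of tokens it attends to. It is the whole sequence of $a$ in the bidirectional model, and the prefix ending at $a$ in the causal model. In both cases the contexts within one sequence are nested.

The arc-cosine kernels are

$$\kappa_0(\rho)=1-\frac{\arccos\rho}{\pi},\qquad \kappa_1(\rho)=\frac{\sqrt{1-\rho^2}}{\pi}+\rho\,\kappa_0(\rho).$$

Their Taylor coefficients are nonnegative and sum to $1$. Those beyond degree $p$ sum to $O(p^{-1/2})$ [Zan21, Lemma 3]. On $[-1,1]$, $\kappa_1$ is $1$-Lipschitz and $|\kappa_0(\rho)-\kappa_0(\rho')|\le|\rho-\rho'|^{1/2}$.

A pair $(g,g')$ is *$\rho$-correlated* if $g'=\rho g+\sqrt{1-\rho^2}\,g''$ for independent standard Gaussian vectors $g,g''$. We use two standard facts; see [O'D14, Chapter 11] and [Ver18, Section 7.2].

**Lemma 1.** Let all functions below be smooth and bounded, with bounded first and second derivatives.

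1. Let $F,F'$ be vector-valued, with degree-$k$ Hermite components $F_k,F'_k$. For $\rho$-correlated $(g,g')$,
$$\mathbb E\langle F(g),F'(g')\rangle=\sum_k\rho^k\,\mathbb E\langle F_k(g),F'_k(g)\rangle,\qquad \mathbb E\|\nabla F(g)\|_F^2=\sum_kk\,\mathbb E\|F_k(g)\|^2.$$
2. For centered Gaussian vectors $z,\tilde z$,
$$|\mathbb Ef(z)-\mathbb Ef(\tilde z)|\le\tfrac12\|\mathrm{Cov}(z)-\mathrm{Cov}(\tilde z)\|_\infty\cdot\sup\sum_{i,j}|\partial_i\partial_jf|.$$

### 2.1 Sketching Background

Call a linear map $\Pi$ *$\eta$-accurate* on a set of vectors if $|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\eta\|u\|\|v\|$ for all $u,v$ in the set.

**Lemma 2.** For any fixed set of $N'$ vectors, each of the following maps is $\eta$-accurate with probability at least $1-\delta$.

1. (Johnson–Lindenstrauss) A scaled Gaussian matrix with $O(\eta^{-2}\log(N'/\delta))$ rows. We call it a *JL map*.
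2. (PolySketch; [AKK+20], as stated in [Zan21, Lemma 2]) A random linear map $Q^p$ on $(\mathbb R^m)^{\otimes p}$ with $O(p\eta^{-2}\log^3(N'/\eta\delta))$ rows. It can be applied to $v_1\otimes\dots\otimes v_p$ in time $m\cdot\mathrm{poly}(p,1/\eta,\log(N'/\delta))$.

## 3 Transformer Neural Tangent Kernel

Each of the $L$ blocks has an attention sublayer followed by a ReLU sublayer. Each sublayer has a skip connection and ends with layer normalization. The logits have the usual $1/\sqrt{\text{head dimension}}$ scaling and are multiplied by $\beta$. We take the infinite-width recursion of [HBSN20] as our definition.

**Definition 3.1 (Transformer kernels).** A sublayer maps a correlation matrix $\Sigma$ and a PSD matrix $\Theta$ to

$$\Sigma^+=D(\Sigma+A)D,\qquad\Theta^+=D(\Theta+B)D,\qquad D=\mathrm{diag}\big((1+A_{aa})^{-1/2}\big),\tag{1}$$

with $A$ and $B$ as follows.

1. *Attention.* Let $G$ be a centered Gaussian array with $\mathbb E\,G_{aj}G_{bk}=\Sigma_{ab}\Sigma_{jk}$. Let $P_a\in\mathbb R^N$ be the probability vector supported on $S(a)$ with $P_{aj}\propto e^{\beta G_{aj}}$, and let $J_a=\mathrm{diag}(P_a)-P_aP_a^\top$. Put
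$$H^1_{ab}=\mathbb E\,P_a^\top\Sigma P_b,\qquad H^2_{ab}=\mathbb E\,P_a^\top\Theta P_b,$$
$$H^3_{ab}=\mathbb E\,\mathrm{tr}(J_a\Sigma J_b\Sigma),\qquad H^4_{ab}=\mathbb E\,\mathrm{tr}(J_a\Sigma J_b\Theta),$$
$$A=H^1,\qquad B=2H^1+H^2+\beta^2(2\Sigma+\Theta)\odot H^3+\beta^2\,\Sigma\odot H^4.\tag{2}$$
2. *ReLU.* With the functions applied entrywise,
$$A=\kappa_1(\Sigma),\qquad B=\kappa_1(\Sigma)+\kappa_0(\Sigma)\odot(\Sigma+\Theta).\tag{3}$$

Start from $\Sigma^{(0)}_{ab}=\Theta^{(0)}_{ab}=\langle x_a,x_b\rangle/(\|x_a\|\|x_b\|)$. For $h=1,\dots,2L$, obtain $(\Sigma^{(h)},\Theta^{(h)})$ by an attention sublayer if $h$ is odd and by a ReLU sublayer if $h$ is even. The NNGP is $\Sigma^{(2L)}$ and the NTK is $\Theta^{(2L)}$.

Entry $(a,b)$ of either kernel depends only on the sequences containing $a$ and $b$. A trainable linear readout would add $\Sigma^{(2L)}$ to the NTK, which changes none of our bounds.

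### 3.1 Attention Profile

Let $\Sigma$ be the Gram matrix of unit vectors $\phi_a\in\mathbb R^m$. Let $\Theta$ be the Gram matrix of vectors $\psi_a\in\mathbb R^m$ with $\|\psi_a\|^2\le M$, where $M\ge1$.

**Definition 3.2 (Attention profile).** For a context $S$ and $g\in\mathbb R^m$, let

$$Z_S(g)=\sum_{j\in S}e^{\beta\langle g,\phi_j\rangle},\qquad\pi_{S,g}(j)=\frac{e^{\beta\langle g,\phi_j\rangle}}{Z_S(g)},\qquad\Phi(S)=\mathbb E_{g\sim\mathcal N(0,I)}\log Z_S(g).$$

For an array of vectors $v=(v_{jk})$ and $\rho$-correlated $(g,g')$, let

$$F_S(g)=\sum_{j,k\in S}\pi_{S,g}(j)\,\pi_{S,g}(k)\,v_{jk},\qquad R_{S,S'}(\rho)=\mathbb E\langle F_S(g),F_{S'}(g')\rangle .$$

We write $F^r$ and $R^r$ when $v$ is one of the arrays

$$v^1_{jk}=\phi_j,\quad v^2_{jk}=\psi_j,\quad v^3_{jk}=\tfrac12(\phi_j-\phi_k)^{\otimes2},\quad v^4_{jk}=\tfrac12(\phi_j-\phi_k)\otimes(\psi_j-\psi_k).$$

These vectors have squared norms at most $1$, $M$, $4$ and $4M$. The functions $F^1,F^2$ are means under $\pi_{S,g}$, and $F^3,F^4$ are covariances. For one $g$ and all contexts at once, they can therefore be computed in time $O(Nm^2)$ from the prefix sums of

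$$e^{\beta\langle g,\phi_j\rangle}\cdot(1,\ \phi_j,\ \psi_j,\ \phi_j\otimes\phi_j,\ \phi_j\otimes\psi_j).\tag{4}$$

The following theorem is proved in Appendix A.

**Theorem 1.** For $r=1,\dots,4$ and all tokens $a,b$,

$$H^r_{ab}=R^r_{S(a),S(b)}(\Sigma_{ab}).$$

Moreover, the following hold for every array with $\|v_{jk}\|\le1$.

1. There are PSD matrices $W_0,W_1,\dots$, indexed by contexts, such that
$$R_{S,S'}(\rho)=\sum_kW_k(S,S')\rho^k,\qquad\sum_kW_k(S,S)\le1,\qquad\sum_kk\,W_k(S,S)\le2\beta^2 .$$
2. If $S\subseteq S'$, then $\mathbb E\|F_S(g)-F_{S'}(g)\|\le4\,(\Phi(S')-\Phi(S))$. Also $0\le\Phi(S)\le\log N+\beta\sqrt{2\log N}$.

By induction on the sublayers, a bidirectional transformer of any depth has normalized dot-product kernels in the following sense. Once the two sequences are fixed, $\Sigma^{(2L)}_{ab}$ and $\Theta^{(2L)}_{ab}$ are functions of the single number $\Sigma^{(0)}_{ab}$.

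### 3.2 Transformer Sketch

**Definition 3.3 (Attention Sketch).** The input consists of the vectors $\phi_a,\psi_a$, an array $v=v^r/(2\sqrt M)$, and parameters $\eta,\delta\in(0,1/2]$.

- Let $p=\lceil2\bar\beta^2/\eta\rceil$ and $q=\lceil C\bar\beta^2\eta^{-2}\log(Np/\eta\delta)\rceil$. Let $\mathcal G\subset[-1,1]$ be a grid of $O(p/\eta)$ points that comes within $\eta/p$ of every point of $[-1,1]$. Draw independent standard Gaussians $g_i,g_i'\in\mathbb R^m$ for $i\le q$.

1. *Group.* Compute $\widehat\Phi(S)=\frac1q\sum_i\log Z_S(g_i)$ for every context. Within each sequence, group the contexts by the value of $\lfloor\widehat\Phi(S)/\eta\rfloor$. Choose one representative per group. Let $[S]$ be the representative of $S$, and let $\mathcal R$ be the set of representatives.

2. *Tabulate.* For $S,S'\in\mathcal R$ and $\rho\in\mathcal G$, compute
$$\widehat R_{S,S'}(\rho)=\frac1q\sum_{i}\Big\langle F_S(g_i),\,F_{S'}\big(\rho g_i+\sqrt{1-\rho^2}\,g_i'\big)\Big\rangle .$$

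3. *Fit.* Find PSD matrices $\widehat W_0,\dots,\widehat W_p$ indexed by $\mathcal R$ such that, for all $S,S'\in\mathcal R$ and $\rho\in\mathcal G$,
$$\sum_k\widehat W_k(S,S)\le2,\qquad\Big|\sum_k\widehat W_k(S,S')\rho^k-\widehat R_{S,S'}(\rho)\Big|\le4\eta .\tag{5}$$
Factor them as $\widehat W_k(S,S')=\langle w_k(S),w_k(S')\rangle$.

4. *Sketch.* Draw a JL map $\Pi$ and a PolySketch $Q^p$, each with accuracy $\eta$ and failure probability $\delta/4$ on $N(p+1)$ vectors. Return
$$u_a=\bigoplus_{k=0}^p\Pi w_k([S(a)])\otimes z_{a,k},\qquad z_{a,k}=Q^p\big(\phi_a^{\otimes k}\otimes e_1^{\otimes(p-k)}\big).$$

**Definition 3.4 (Transformer Sketch).**

- Let $M=2(20\bar\beta^2)^{2L}$, $\eta=\epsilon^2(2\bar\beta)^{-CL}$ and $m=\lceil C\eta^{-2}\log(NL/\delta)\rceil$. Every subroutine has accuracy $\eta$ and failure probability $\delta/(CL)$. In each step, $\Pi$ and $\Pi'$ are fresh JL maps into $\mathbb R^m$.

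1. Set $\phi_a=\psi_a=\Pi x_a/\|\Pi x_a\|$. Then repeat steps 2–4 for $h=1,\dots,2L$.

2. If $h$ is odd, let $u^r_a$ be $2\sqrt M$ times the output of Attention Sketch on $v^r/(2\sqrt M)$. Set
$$\alpha_a=u_a^1,\qquad\gamma_a=\sqrt2\,u^1_a\ \oplus\ u_a^2\ \oplus\ \beta\,(\sqrt2\,\phi_a\oplus\psi_a)\otimes u_a^3\ \oplus\ \beta\,\phi_a\otimes u_a^4 .$$

3. If $h$ is even, compute $z_{a,k}$ as in Definition 3.3, but with $p=\lceil\eta^{-2}\rceil$. For $i=0,1$, let $y_a^i=\bigoplus_{k\le p}\sqrt{c_{i,k}}\,z_{a,k}$, where $c_{i,k}$ are the Taylor coefficients of $\kappa_i$. Set
$$\alpha_a=y_a^1,\qquad\gamma_a=y_a^1\ \oplus\ (\phi_a\oplus\psi_a)\otimes y_a^0 .$$

4. Update
$$\phi_a\leftarrow\frac{\Pi(\phi_a\oplus\alpha_a)}{\|\Pi(\phi_a\oplus\alpha_a)\|},\qquad\psi_a\leftarrow\frac{\Pi'(\psi_a\oplus\gamma_a)}{\sqrt{1+\|\alpha_a\|^2}} .$$

Our main theorem is proved in Appendix B.

**Theorem 2.** Let $L\ge1$ and $0\le\beta<\infty$. For any $n$ sequences with $N$ tokens in total, with causal or bidirectional attention, the following hold with probability at least $1-\delta$.

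1. For all tokens $a,b$, the output of Transformer Sketch satisfies
$$\big|\langle\phi_a,\phi_b\rangle-\Sigma^{(2L)}_{ab}\big|\le\epsilon,\qquad\big|\langle\psi_a,\psi_b\rangle-\Theta^{(2L)}_{ab}\big|\le\epsilon .$$
2. The runtime is at most $\big(\mathrm{nnz}(X)+n^C\big)\cdot\big((2+\beta)^L\,\epsilon^{-1}\log(N/\delta)\big)^C$.

One more JL map reduces the dimension to $O(\epsilon^{-2}\log(N/\delta))$. The diagonal entries of both kernels are at least $1$, so the error is then $O(\epsilon)$ relative to the geometric mean of the two diagonal entries.

## 4 Hard Attention

The recursion for $\Sigma^{(h)}$ does not involve $\Theta^{(h)}$. It extends to $\beta=\infty$ by letting $P_a$ be uniform on the maximizers of $G_{aj}$ over $j\in S(a)$. We show that increasing $\beta$ beyond a polylogarithmic value barely changes an attention sublayer, even when logits are nearly tied. This gives a runtime that is uniform in the temperature.

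**Theorem 3.** For every $\beta\in[0,\infty]$, with probability at least $1-\delta$ one can compute vectors with $|\langle\phi_a,\phi_b\rangle-\Sigma^{(2L)}_{ab}|\le\epsilon$ for all $a,b$ in time

$$\big(\mathrm{nnz}(X)+n^C\big)\cdot\big(\epsilon^{-1}\log(N/\delta)\big)^{C\cdot25^L}.$$

At fixed depth and accuracy, the dependence on the sequence length is optimal up to polylogarithmic factors, even if only a few entries are wanted.

**Theorem 4.** Let $T\ge3$ and $\beta\ge\log T$. Let $a,b$ be the last tokens of two sequences of length $T$. Any algorithm that estimates the $\{a,b\}\times\{a,b\}$ block of the NNGP to within $4^{-L}/200$, with probability $2/3$, reads $\Omega(T)$ tokens in the worst case. For finite $\beta$ the same holds for the NTK.

Both theorems are proved in Appendix C.

## 5 Learning with Transformer Kernels

For sequences $X,Y$, let $K(X,Y)$ be the average of the NTK or NNGP entries over $a\in X$ and $b\in Y$. Reading out the last token instead works equally well. Let $\|\cdot\|_K$ be the norm of the associated reproducing kernel Hilbert space. Given labels $y_i\in[-1,1]$ and $\lambda\in(0,1]$, let $f_\lambda$ minimize

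$$\frac1n\sum_{i=1}^n(f(X_i)-y_i)^2+\lambda\|f\|_K^2.$$

**Theorem 5.** Suppose every sequence has at most $\nu$ nonzero entries. With probability at least $1-\delta$, the values of $f_\lambda$ on any $n$ given sequences can be computed to within $\epsilon$ in time

- $n\nu\cdot\big((2+\beta)^L(\epsilon\lambda)^{-1}\log(2n\nu/\delta)\big)^{C}$ for the NTK;
- $n\nu\cdot\big((\epsilon\lambda)^{-1}\log(2n\nu/\delta)\big)^{C\cdot25^L}$ for the NNGP, for every $\beta\in[0,\infty]$.

Our algorithm moves very little information between tokens, which limits what the kernels can express. For $y,z\in\{0,1\}^{T/2}$, let $X(y,z)$ be a sequence of length $T$. Its first half may be any function of $y$, and its second half any function of $z$.

**Theorem 6.** Suppose $f(X(y,z))\ge1$ when $y$ and $z$ share a $1$, and $f(X(y,z))\le-1$ otherwise. Then

- $1+\|f\|_K=\Omega\big(T^{c}/((2+\beta)^L\log T)\big)$ for the NTK;
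- $1+\|f\|_K=\Omega\big(T^{c/25^L}/\log T\big)$ for the NNGP, for every $\beta\in[0,\infty]$.

In contrast, a transformer with chosen weights solves this task with two heads and logits of order $\log T$. The first aligns the two halves, and the second looks for a position where both bits are $1$; compare [SHT23]. Theorems 5 and 6 are proved in Appendix D.

## A Attention Profile: Expression and Main Properties

**Proof of Theorem 1.** Let $Y$ be an $m\times m$ matrix of independent standard Gaussians, and let $g_a=Y\phi_a$. The array $G_{aj}=\langle g_a,\phi_j\rangle$ has the covariance required in Definition 3.1, and $P_a=\pi_{S(a),g_a}$. The pair $(g_a,g_b)$ is $\Sigma_{ab}$-correlated because $\phi_a$ and $\phi_b$ are unit vectors. For $r=1,\dots,4$, the vector $F^r_{S(a)}(g_a)$ equals

$$\sum_jP_{aj}\phi_j,\qquad\sum_jP_{aj}\psi_j,\qquad\sum_{j,k}(J_a)_{jk}\,\phi_j\otimes\phi_k,\qquad\sum_{j,k}(J_a)_{jk}\,\phi_j\otimes\psi_k ,$$

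respectively. Expanding the inner products gives

$$H^r_{ab}=\mathbb E\big\langle F^r_{S(a)}(g_a),F^r_{S(b)}(g_b)\big\rangle=R^r_{S(a),S(b)}(\Sigma_{ab}).\tag{6}$$

For part 1, let $W_k$ be the Gram matrix of the degree-$k$ Hermite components of the functions $F_S$. Lemma 1 gives the series, and $\sum_kW_k(S,S)=\mathbb E\|F_S\|^2\le1$. Write $\pi=\pi_{S,g}$ and $\mu=\sum_j\pi(j)\phi_j$. Then

$$\nabla F_S(g)=\beta\sum_{j,k}\pi(j)\pi(k)\,v_{jk}\otimes(\phi_j+\phi_k-2\mu).$$

By Jensen's inequality, $\|\nabla F_S\|_F^2\le2\beta^2(1-\|\mu\|^2)\le2\beta^2$. The second identity in Lemma 1(1) now bounds $\sum_kkW_k(S,S)$.

For part 2, let $\pi'=\pi_{S',g}$. Since $\pi$ is $\pi'$ conditioned on $S$,

$$\|F_S-F_{S'}\|\le\|\pi\otimes\pi-\pi'\otimes\pi'\|_1\le2\|\pi-\pi'\|_1=4\Big(1-\frac{Z_S}{Z_{S'}}\Big)\le4\log\frac{Z_{S'}}{Z_S}.$$

Taking expectations gives the first claim. For the second, $\log Z_S$ lies between $\beta\max_{j\in S}\langle g,\phi_j\rangle$ and that value plus $\log N$. The maximum has expectation in $[0,\sqrt{2\log N}]$. ∎

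**Lemma 3 (Size of the kernels).** In either sublayer, $0\preceq A\preceq B$ and $A_{aa}\le1$. If $\|\Theta\|_\infty\le M$ with $M\ge1$, then $\|\Theta+B\|_\infty\le20\bar\beta^2M$. Consequently $\Sigma^{(h)}$ is a correlation matrix, $\Theta^{(h)}\succeq\Sigma^{(h)}$, and $\|\Theta^{(h)}\|_\infty\le(20\bar\beta^2)^h$.

*Proof.* By (6), the matrices $H^r$ are PSD, with entries bounded by $1$, $M$, $4$ and $4M$. The matrices $\kappa_i(\Sigma)$ are PSD with entries bounded by $1$. Entrywise products of PSD matrices are PSD. The claims follow from (1)–(3) and induction on $h$. ∎

## B Transformer Sketch: Claims and Invariants

**Lemma 4 (Attention Sketch).** With probability at least $1-\delta$, Attention Sketch returns vectors with

$$\big|\langle u_a,u_b\rangle-R_{S(a),S(b)}(\langle\phi_a,\phi_b\rangle)\big|\le38\eta\quad\text{for all }a,b$$

in time $(N+n^C)\cdot\mathrm{poly}(m,\bar\beta,1/\eta,\log(N/\delta))$. Their dimension is $\mathrm{poly}(\bar\beta,1/\eta,\log(N/\delta))$.

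*Proof.* The function $\log Z_S$ is $\beta$-Lipschitz, and each summand of $\widehat R$ lies in $[-1,1]$. Apply Gaussian concentration and Hoeffding's inequality, with a union bound over all pairs of contexts and all grid points. With probability $1-\delta/2$, every sampling error is at most $\eta/2$. We use only the weaker bounds

$$|\widehat\Phi(S)-\Phi(S)|\le\eta,\qquad|\widehat R_{S,S'}(\rho)-R_{S,S'}(\rho)|\le\eta .\tag{7}$$

*Grouping.* By Theorem 1(2),

$$|\mathcal R|\le n\big(3+\eta^{-1}(\log N+\beta\sqrt{2\log N})\big).$$

The contexts $S$ and $[S]$ are nested, and their values of $\Phi$ differ by at most $3\eta$. Hence $\mathbb E\|F_S-F_{[S]}\|\le12\eta$. Since $\|F\|\le1$, for every $\rho$,

$$|R_{S,S'}(\rho)-R_{[S],[S']}(\rho)|\le24\eta .\tag{8}$$

*Feasibility.* PSD matrices satisfy $|W(S,S')|\le\frac12(W(S,S)+W(S',S'))$. So $\sum_kk|W_k(S,S')|\le2\beta^2$, and therefore $\sum_{k>p}|W_k(S,S')|\le\eta$.

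Restrict each $W_k$ to $\mathcal R$, put $\zeta=\eta/(p+1)$, and consider

$$\widehat W_k=W_k+\zeta I+E_k,$$

where the $E_k$ are symmetric with $\|E_k\|_F\le\zeta$. These matrices are PSD and differ from $W_k$ by at most $2\zeta$ in each entry. Their diagonal sums are at most $1+2\eta\le2$. Their error in (5) is at most $4\eta$: the perturbation contributes $2\eta$, the tail $\eta$, and (7) another $\eta$.

The convex feasible set thus contains a Euclidean ball of radius $\zeta$. By the diagonal constraint, it lies in the ball of radius $2|\mathcal R|$ about the origin. The ellipsoid method [GLS88] finds a feasible point in $\mathrm{poly}(|\mathcal R|,p,1/\eta)$ operations.

*Between grid points.* Any feasible point has $\sum_k|\widehat W_k(S,S')|\le2$, so its polynomial is $2p$-Lipschitz on $[-1,1]$. The function $R_{S,S'}$ has Lipschitz constant at most $2\beta^2\le p$. By (5) and (7), for all $S,S'\in\mathcal R$ and $\rho\in[-1,1]$,

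$$\Big|\sum_k\widehat W_k(S,S')\rho^k-R_{S,S'}(\rho)\Big|\le4\eta+\eta+3\eta=8\eta .\tag{9}$$

*Sketching.* Both maps in step 4 are $\eta$-accurate with probability $1-\delta/2$. Put $S=[S(a)]$, $S'=[S(b)]$ and $\rho=\langle\phi_a,\phi_b\rangle$. The $k$-th term of $\langle u_a,u_b\rangle$ is

$$\big(\widehat W_k(S,S')\pm\eta\|w_k(S)\|\|w_k(S')\|\big)\,(\rho^k\pm\eta).$$

It differs from $\widehat W_k(S,S')\rho^k$ by at most $3\eta\|w_k(S)\|\|w_k(S')\|$. By Cauchy–Schwarz and (5), these errors sum to at most $6\eta$. Adding (8) and (9) gives $38\eta$.

*Runtime.* Steps 1 and 2 form the prefix sums (4) at $O(q|\mathcal G|)$ points, each in time $O(Nm^2)$. The remaining work on representatives, including computing the vectors $\Pi w_k(S)$, is polynomial in $|\mathcal R|,m,p,q$ and $1/\eta$. By Lemma 2, each $u_a$ has the stated dimension and costs $\mathrm{poly}(m,p,1/\eta,\log(N/\delta))$. ∎

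**Lemma 5 (One sublayer).** Let $M\ge1$ and $\tau=C\bar\beta^2M^2\eta\le1$. Suppose an iteration of steps 2–4 of Definition 3.4 starts with unit vectors $\phi_a$ and with $\|\psi_a\|^2\le M$. Call their Gram matrices $\Sigma$ and $\Theta$. If its subroutines succeed, the new Gram matrices are entrywise within $\tau$ of $\Sigma^+$ and $\Theta^+$.

*Proof.* By Lemma 4 and Theorem 1, the Gram matrix of $u^r$ is within $O(M\eta)$ of $H^r$. By Lemma 2 and the tail bound for the Taylor series, the Gram matrix of $y^i$ is within $O(\eta)$ of $\kappa_i(\Sigma)$.

Direct sums add Gram matrices, and tensor products multiply them entrywise. Comparing with (2) and (3), the Gram matrices of $\alpha$ and $\gamma$ are within $O(M\eta)$ of $A$ and within $O(\bar\beta^2M^2\eta)$ of $B$, respectively.

By Lemma 3, $\|\psi_a\oplus\gamma_a\|^2=O(\bar\beta^2M)$. The JL maps in step 4 therefore change inner products by $O(\bar\beta^2M\eta)$ and cosines by $O(\eta)$. Finally, $s\mapsto(1+s)^{-1/2}$ is Lipschitz on $s\ge0$. So normalizing with $\|\alpha_a\|^2$ in place of $A_{aa}$ adds $O(\bar\beta^2M^2\eta)$. ∎

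The next lemma controls how errors propagate. Its bounds do not depend on the number of tokens.

**Lemma 6 (Sensitivity).** Let $(\Sigma,\Theta)$ and $(\tilde\Sigma,\tilde\Theta)$ be two inputs to a sublayer, with $\|\Theta\|_\infty,\|\tilde\Theta\|_\infty\le M$ and $M\ge1$. Put $\sigma=\|\Sigma-\tilde\Sigma\|_\infty$ and $\theta=\|\Theta-\tilde\Theta\|_\infty$. For $\Lambda=C\bar\beta^2\ge3$,

$$\|\Sigma^+-\tilde\Sigma^+\|_\infty\le\Lambda\sigma,\qquad\|\Theta^+-\tilde\Theta^+\|_\infty\le\Lambda\theta+\Lambda^2M\sqrt\sigma .$$

*Proof.* Consider an attention sublayer, and fix $a,b$. For $s=(j,k,j',k')\in S(a)^2\times S(b)^2$, put

$$\omega^r(s)=\langle v^r_{jk},v^r_{j'k'}\rangle,\qquad\xi_s=(e_j+e_k)\oplus(e_{j'}+e_{k'})\in\mathbb R^{2N}.$$

Let $z=G_{a,\cdot}\oplus G_{b,\cdot}$. Then (6) reads $H^r_{ab}=\mathbb Ef(z)$, where

$$f(z)=\frac{\sum_s\omega^r(s)\,e^{\beta\langle\xi_s,z\rangle}}{\sum_se^{\beta\langle\xi_s,z\rangle}} .$$

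First keep $\omega=\omega^r$ fixed and change the law of $z$. Using a bar for averages with weights proportional to $e^{\beta\langle\xi_s,z\rangle}$,

$$\nabla^2f=\beta^2\;\overline{(\omega-\bar\omega)(\xi-\bar\xi)(\xi-\bar\xi)^\top}.$$

Since $\|\xi-\bar\xi\|_1\le8$, the absolute entries of the Hessian sum to at most $128\beta^2\|\omega\|_\infty$. Each covariance of $z$ is a product of two entries of $\Sigma$, so it changes by at most $2\sigma$. By Lemma 1(2), $\mathbb Ef$ changes by at most $128\beta^2\|\omega\|_\infty\sigma$.

Next change $\omega$. Write $\partial\Sigma=\Sigma_{jj'}-\Sigma_{jk'}-\Sigma_{kj'}+\Sigma_{kk'}$, and define $\partial\Theta$ likewise. Then

$$\omega^1=\Sigma_{jj'},\qquad\omega^2=\Theta_{jj'},\qquad\omega^3=\tfrac14(\partial\Sigma)^2,\qquad\omega^4=\tfrac14\,\partial\Sigma\cdot\partial\Theta .$$

Thus $\omega^1,\omega^3$ are bounded by $4$ and change by $O(\sigma)$. Similarly, $\omega^2,\omega^4$ are bounded by $4M$ and change by $O(\theta+M\sigma)$.

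In total, $H^1,H^3$ change by $O(\bar\beta^2\sigma)$, and $H^2,H^4$ change by $O(\theta+\bar\beta^2M\sigma)$. By (2), $A$ changes by $O(\bar\beta^2\sigma)$ and $B$ by $O(\bar\beta^2\theta+\bar\beta^4M\sigma)$.

In a ReLU sublayer, $A$ changes by at most $\sigma$ and $B$ by $O(\theta+M\sqrt\sigma)$.

In both cases $D$ has entries at most $1$, and they change by $O(\bar\beta^2\sigma)$. The lemma follows from (1), Lemma 3 and $\sigma\le2$. ∎

**Proof of Theorem 2.** There are $O(L)$ subroutine calls, each with fresh randomness, so we may assume by a union bound that all succeed. Let $\sigma_h$ and $\theta_h$ be the entrywise distances of the Gram matrices after iteration $h$ from $\Sigma^{(h)}$ and $\Theta^{(h)}$. A large enough constant in the choice of $\eta$ ensures

$$\tau\le\epsilon^2\Lambda^{-12L-2}M^{-2}.$$

We prove the invariants

$$\sigma_h\le(1+\Lambda+\dots+\Lambda^h)\,\tau\le\Lambda^{h+1}\tau,\qquad\theta_h\le\Lambda^{3h+1}M\sqrt\tau .$$

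For $h\le2L$, both bounds are at most $\epsilon$. They hold at $h=0$ by Lemma 2.

Suppose they hold at $h-1$. Then $\|\psi_a\|^2\le M/2+1\le M$ by Lemma 3. Lemmas 5 and 6 give $\sigma_h\le\Lambda\sigma_{h-1}+\tau$ and

$$\theta_h\le\Lambda\theta_{h-1}+\Lambda^2M\sqrt{\sigma_{h-1}}+\tau\le\big(\Lambda^{3h-1}+\Lambda^{2+h/2}+1\big)M\sqrt\tau\le\Lambda^{3h+1}M\sqrt\tau .$$

This proves part 1.

Step 1 costs $O(m\cdot\mathrm{nnz}(X))$ if each column of $\Pi$ is generated when first needed. Every iteration starts in dimension $m$. By Lemmas 2 and 4 it costs $(N+n^C)\cdot\mathrm{poly}(m,\bar\beta,1/\eta,\log(NL/\delta))$. Since $N\le\mathrm{nnz}(X)$, part 2 follows. ∎

## C Hard Attention: Claims and Proofs

Let $\ell=\log(2N)$, and write $A_\beta$ for the matrix $H^1$ at inverse temperature $\beta$.

**Lemma 7.** For every correlation matrix $\Sigma$ and $1\le\beta_0\le\beta\le\infty$,

$$\|A_\beta-A_{\beta_0}\|_\infty\le5\ell/\sqrt{\beta_0}.$$

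*Proof.* By dominated convergence we may assume $\beta<\infty$. Fix a context $S$ and let $f_\beta=\beta^{-1}\log Z_S$. This function is convex, and its gradient is $F^1_S$. It exceeds $\max_{j\in S}\langle g,\phi_j\rangle$ by an amount in $[0,\ell/\beta]$. Hence $f=f_{\beta_0}-f_\beta$ satisfies $|f|\le\ell/\beta_0$.

Convexity gives $\Delta f_\beta\ge0$. Gaussian integration by parts then gives

$$\mathbb E|\Delta f_\beta|=\mathbb E\langle g,\nabla f_\beta\rangle\le\mathbb E|\langle g,\nabla f_\beta\rangle|\le\mathbb E\max_j|\langle g,\phi_j\rangle|\le\sqrt{2\ell}.$$

The same holds for $\beta_0$. Integrating by parts once more,

$$\mathbb E\|\nabla f\|^2=\mathbb E\big[f\cdot(\langle g,\nabla f\rangle-\Delta f)\big]\le\frac{\ell}{\beta_0}\cdot4\sqrt{2\ell}\le\frac{6\ell^2}{\beta_0}.$$

So each $F^1_S$ changes by at most $\sqrt6\,\ell/\sqrt{\beta_0}$ in $L^2$. Since $\|F_S^1\|\le1$, the lemma follows from (6). ∎

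**Proof of Theorem 3.** We first bound the sensitivity uniformly in $\beta$. Let $\sigma=\|\Sigma-\tilde\Sigma\|_\infty\in(0,1]$ and $\beta_0=\sigma^{-2/5}$. If $\beta\le\beta_0$, apply Lemma 6. Otherwise, use Lemma 7 on both inputs to pass to $\beta_0$, and then apply Lemma 6. In either case,

$$\|\Sigma^+-\tilde\Sigma^+\|_\infty\le O\big(\beta_0^2\sigma+\ell/\sqrt{\beta_0}\big)=O(\ell\,\sigma^{1/5}).\tag{10}$$

Fix $\tau\in(0,1)$. Run Transformer Sketch at inverse temperature $\beta'=\min(\beta,\ell^2/\tau^2)$. Keep $\psi_a=0$ throughout, and take $M=1$ and $\eta=\tau/(C\max(1,\beta')^2)$. By Lemmas 5 and 7, each iteration applies the map $\Sigma\mapsto\Sigma^+$ at the true $\beta$, up to error $O(\tau)$.

By (10), there is $\Lambda'=C\ell$ such that $\sigma_h\le\Lambda's^{1/5}$ whenever $\max(\sigma_{h-1},\tau)\le s\le1$. Choose

$$\tau=\big(\epsilon/\Lambda'^{\,5/4}\big)^{25^L},\qquad s_h=\Lambda'^{\,5/4}\,\tau^{5^{-h}}.$$

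Then $\sigma_0\le\tau\le s_0\le\dots\le s_{2L}=\epsilon$ and $\Lambda's_{h-1}^{1/5}=s_h$. By induction, $\sigma_{2L}\le\epsilon$. The runtime is $(\mathrm{nnz}(X)+n^C)\cdot\mathrm{poly}(L,1/\tau,\log(N/\delta))$, which is the claimed bound. ∎

**Proof of Theorem 4.** Take $d=1$. The sequence containing $a$ consists of ones. The sequence containing $b$ also consists of ones, except that one of its first $T-1$ tokens may be $-1$.

If there is no such token, the two sequences coincide. Then $\Sigma^{(2L)}_{ab}=1$ and $\Theta^{(2L)}_{aa}+\Theta^{(2L)}_{bb}-2\Theta^{(2L)}_{ab}=0$.

Otherwise, in the first sublayer,

$$F^1_{S(a)}(g)=1,\qquad F^1_{S(b)}(g)=\tanh(\beta(g+t)),\qquad t=\frac{\log(T-1)}{2\beta}\in[0,\tfrac12].$$

For $\beta=\infty$ the second function is $\mathrm{sign}(g)$, which has mean zero. For finite $\beta$, with $\varphi$ the standard normal density,

$$A_{ab}=\int_0^\infty\tanh(\beta s)\,\big(\varphi(s-t)-\varphi(s+t)\big)\,ds\le\Pr[|g|\le\tfrac12]<0.383 .$$

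Hence $\Sigma^{(1)}_{ab}\le1.383/\sqrt2<0.98$.

In every later sublayer, $A\succeq0$ and $D_{aa}\ge1/\sqrt2$. So (1) gives

$$2(1-\Sigma^+_{ab})\ge D_{aa}^2+D_{bb}^2-2D_{aa}D_{bb}\Sigma_{ab}\ge1-\Sigma_{ab}.$$

Thus $1-\Sigma^{(2L)}_{ab}\ge0.04\cdot4^{-L}$. Since $\Theta^{(2L)}\succeq\Sigma^{(2L)}$, we also have

$$\Theta^{(2L)}_{aa}+\Theta^{(2L)}_{bb}-2\Theta^{(2L)}_{ab}\ge0.08\cdot4^{-L}.$$

An estimate of either block to within $4^{-L}/200$ therefore computes the OR of $T-1$ bits. This requires $\Omega(T)$ randomized queries. ∎

## D Learning: Proofs

In this appendix $M\ge1$ is an upper bound on $K(X,X)$. We can take $M=(20\bar\beta^2)^{2L}$ for the NTK and $M=1$ for the NNGP.

**Proof of Theorem 5.** Sample $s$ training examples uniformly with replacement. Let $\hat f$ minimize the objective on the sample.

We have $\|f_\lambda\|_K\le\lambda^{-1/2}$. The gradient of the sampled objective at $f_\lambda$ is therefore an average of $s$ independent centered vectors of norm at most $6M/\sqrt\lambda$. By Hoeffding's inequality in Hilbert space [Pin94], with probability $1-\delta/2$ its norm is $O\big(M\sqrt{\log(1/\delta)/(\lambda s)}\big)$.

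The objective is $2\lambda$-strongly convex. So for $s=\lceil CM^3\lambda^{-3}\epsilon^{-2}\log(1/\delta)\rceil$ and every $X$,

$$|\hat f(X)-f_\lambda(X)|\le\sqrt M\,\|\hat f-f_\lambda\|_K\le\epsilon/2 .$$

Now $\hat f(X)=k_X^\top(K_s+\lambda sI)^{-1}y$. Here $K_s$ and $y$ are the kernel matrix and labels of the sample, and $k_X$ lists the kernel values between $X$ and the sample. Suppose every kernel value has error at most $\zeta\le\lambda/2$. Then $K_s$ has error at most $s\zeta$ in operator norm, and the perturbed inverse has norm at most $2/(\lambda s)$. By the resolvent identity, $\hat f(X)$ changes by at most $2\zeta/\lambda+2M\zeta/\lambda^2$.

Take $\zeta=\epsilon\lambda^2/(8M)$. Compute each of the $s^2+sn$ kernel values by applying Theorem 2 or Theorem 3 to that pair of sequences and averaging the token vectors. A union bound completes the proof. ∎

**Proof of Theorem 6.** Alice holds $y$ and Bob holds $z$. We give a public-coin protocol for set intersection. Let $U=1+\|f\|_K$, and let $\chi=\mathrm{sign}f$ on the sequences $X(y,z)$.

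*Reduction to kernel values.* Start with $h=0$. While some $X=X(y,z)$ has $\chi(X)h(X)<M$, add $\chi(X)K(X,\cdot)$ to $h$. After $t$ updates, $\|h\|_K^2\le3Mt$ and $\langle h,f\rangle_K\ge t$. Hence the process stops with $t\le3MU^2$.

The sequences $X_1,\dots,X_t$ that it uses do not depend on the players' inputs. To find $\chi(X)$, it suffices to estimate each $K(X_i,X)$ to within $1/(6U^2)$, with failure probability $1/(10t)$.

*Simulating the sketch.* The players run the algorithm of Theorem 2 or Theorem 3 on $(X_i,X)$ with public coins. Each keeps the vectors of their own tokens and those of $X_i$. Only the first two steps of Attention Sketch combine data from both halves.

Alice groups the contexts inside her half by herself, which at most doubles the bound on $|\mathcal R|$. At each Gaussian evaluation point she sends $\log Z$ and the $\pi$-averages of $\phi_j$, $\psi_j$, $\phi_j\otimes\phi_j$ and $\phi_j\otimes\psi_j$. She does this for each of her representatives and for her whole half.

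For a context that meets both halves, these averages are convex combinations of Alice's and Bob's. The weights, and the combined $\log Z$, are $1$-Lipschitz in Alice's $\log Z$. Inverse-polynomial precision therefore lets Bob compute $\widehat\Phi$ and a rounded table $\widehat R$ with extra error at most $\eta/2$. So (7) still holds.

Bob sends the table back. Both players solve (5) by the same deterministic procedure and update their own tokens. At the end, Alice sends her rounded contribution to the estimate of $K(X_i,X)$.

*Cost.* We have $|\log Z(g)|\le\log N+\beta\|g\|$, with $\beta'$ in place of $\beta$ for the NNGP. So, except with small probability, the number and the magnitudes of the transmitted values are polynomial in the parameters of the sketch. The protocol uses $((2+\beta)^LU\log T)^{C}$ bits for the NTK, and $(2U\log T)^{C\cdot25^L}$ bits for the NNGP. Set intersection requires $\Omega(T)$ bits [Raz92], which gives both bounds. ∎
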